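\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The Exact Learning Curve of 0-1 Neural Networks\\ in Prescription and Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Prescriptive neural networks (PNNs) are networks of 0-1 units, trained by mixed-integer programming to maximize estimated treatment outcomes. They are intended for data sets of moderate size, but their known guarantees are informative only when the sample dwarfs the network. We determine what a globally optimal PNN prescribes when the two are comparable. Consider $n$ patients, a fixed set of relevant covariates, $d$ irrelevant Gaussian covariates, and width $K\to\infty$ with $K=o(d)$. We find the limit of the set of all attainable pairs of in-sample and out-of-sample values. It depends on the network through one number, which is $Kd\log K/(2n)$ for one hidden layer and $Kd\log K/n$ for any larger fixed depth. Below an explicit threshold, the optimal value of the program converges to Shannon's distortion-rate function of the scores, and every optimal network treats new patients by a lottery. The odds of this lottery are the log-optimal (Kelly) portfolio of the exponentiated scores. This gives the exact regret and the exact effect of a penalty on width. It also shows that a provably optimal network can do worse than a coin toss, even with doubly robust scores built from the true nuisance functions.
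\end{abstract}

\section{Introduction}

Treatment policies must often be learned from few patients with many recorded characteristics. For this setting, Patil, Hoppe and Mintz \cite{PHM} proposed prescriptive neural networks. Each patient receives an estimated score for each treatment, and a mixed-integer program (MIP) finds the 0-1 network with the largest average score. Their theory concerns a fixed network and a sample size tending to infinity.

Their experiments show that something else happens with limited data. With 100 simulated patients and 20 covariates, the unregularized program is solved with zero gap. Yet the resulting policies assign the correct treatment to only 48--62\% of new patients, against about 96\% with a penalty. A consistency theorem says nothing about such behavior, and a Vapnik--Chervonenkis (VC) bound only limits it from one side. In this paper we compute it exactly for wide networks.

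\subsection{Problem Description}

We study samples whose size is of order $Kd\log K$, the order of the VC bound for the network. We call this the medium data regime. Here the in-sample and out-of-sample values of a policy differ by a constant. We ask what value the solver will report, which treatments the optimal network will give to future patients, and how these answers change with depth, with a penalty, and with a positive optimality gap. The training problem is nonconvex and discontinuous, so the usual tools for exact high-dimensional asymptotics do not apply.

\subsection{Contributions}

Our first result, Theorem~\ref{thm:region}, describes every way in which a 0-1 network can overfit. In the limit, the attainable values are those of networks that follow a rule $p$ on the sample and a rule $q$ on new patients, where the relative entropy of $p$ from $q$ is at most an explicit rate $R$. The result covers any fixed number of treatments and hidden layers, and any integrable scores.

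Our second result, Theorem~\ref{thm:curve}, identifies the policy that the MIP learns. To our knowledge it is the first exact learning curve proved for empirical risk minimization over threshold networks with trained hidden layers. Classification with label noise is a special case.

The proofs use two tools that may have other uses. The first extends Peres's theorem on the noise stability of weighted majorities to the signs of dependent Gaussians, under a sharp spectral condition. The second plants a network in the sample, with prescribed behavior on both old and new patients, without changing the optimum of the MIP to leading order.

\section{Literature Review}

Our work relates to three streams of literature. The first is policy learning. Regret bounds of order $\sqrt{\mathrm{VC}/n}$ and their multi-action analogues appear in \cite{KT,AW,ZAW}, and recent rates for neural policies in \cite{Wang,AWZ}. These results do not identify the learned policy when $\mathrm{VC}/n$ stays bounded away from zero. Swaminathan and Joachims \cite{SJ} observed that rich policy classes can fit the propensities instead of the outcomes. Our results quantify effects of this kind.

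The second stream concerns learning curves. Replica calculations go back to \cite{SST}, and \cite{HKST} gives rigorous upper bounds by first moment arguments, as does our converse. Exact results for committee machines are known for Bayes-optimal learning \cite{Aubin}. Harel et al.\ \cite{Harel} bound the test error of minimal and random interpolating threshold networks. Closest in spirit is Zhu and Srebro \cite{ZS}, who compute the worst-case limiting error of penalized minimum description length classifiers. We obtain the actual error of a standard architecture on a given distribution. Condition \eqref{eq:pure} below is a pointwise form of the central condition in the theory of fast rates \cite{vE}.

The third stream studies how many random labels a network can store. It includes counting bounds \cite{MD,BH}, replica predictions \cite{XKO,NO}, and rigorous upper bounds for treelike machines \cite{Stojnic}. These works ask for a perfect fit when there is no signal, so the question of generalization does not arise. We borrow two ideas from this stream. Baum \cite{Baum} stored points in thin slabs. Mimura and Okada \cite{MO} predicted by the replica method that tree parity machines attain the rate-distortion bound. The variational problem in our limit is classical in rate-distortion theory and in log-optimal investment \cite{Kelly,CT}.

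\section{The Learning Curve of Prescriptive Networks}

There are $T$ treatments. Patient $i$ has covariates $X_i$ and scores $\psi_i\in\R^T$, and the pairs $(X_i,\psi_i)$ are independent copies of $(X,\psi)$. The scores may come from the direct, inverse propensity or doubly robust method. For classification, $\psi_t$ is the indicator that the label is $t$. All logarithms are natural.

A network has $L\ge1$ hidden layers of $K$ units, followed by $T$ output units. Each unit computes $\one[\langle a,h\rangle+a_0\ge0]$ from the previous layer $h$, with arbitrary real parameters. The policy $s(x)$ is the first treatment whose output unit fires, or $T$ if none does. Let $\cS$ be the set of these policies. Let $\cS^\circ$ consist of those computed by networks in which exactly one output fires at every input. The MIP of \cite{PHM}, taken without numerical tolerance, maximizes
\[
\hat V(s)=\frac1n\sum_{i=1}^n\psi_{i,s(X_i)}
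\]
over networks in which exactly one output fires at each sample point. We allow any feasible set $\cS_n$, possibly data dependent, with $\cS^\circ\subseteq\cS_n\subseteq\cS$.

\subsection{The Medium Data Regime}

\begin{assumption}\label{as:data}
We have $X=(U,Z)\in\R^r\times\R^d$. The pair $(U,\psi)$ has a fixed law with $\E|\psi|<\infty$, and $Z\sim N(0,I_d)$ is independent of $(U,\psi)$.
\end{assumption}

This is modeled on the simulations in \cite{PHM}, where only some of the Gaussian covariates matter. The law of $U$ is arbitrary, so it may include categorical features. The learner is not told which covariates are relevant, and an invertible affine change of covariates alters nothing. We do not require unbiased scores. Estimated scores $\hat\psi_i$ with $n^{-1}\sum_i|\hat\psi_i-\psi_i|\to0$ in probability give the same limits, since they change $\hat V$ by $o_P(1)$ uniformly.

\begin{assumption}\label{as:size}
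The numbers $T,r,L$ are fixed. As $n\to\infty$, we have $K\to\infty$, $K/d\to0$, and
\[
\kappa_L\,\frac{Kd\log K}{n}\to R\in(0,\infty),\qquad\text{where }\kappa_1=\tfrac12\text{ and }\kappa_L=1\text{ for }L\ge2 .
\]
\end{assumption}

The width may grow arbitrarily slowly. Small $R$ corresponds to plentiful data.

Let $q_s(u)$ be the law of $s(u,Z)$, viewed as a probability vector. It gives the share of new patients with relevant covariates $u$ who receive each treatment. Fix an integrable $\mu(U)\in\R^T$, and define the out-of-sample value
\[
V(s)=\E\,\mu_{s(X)}(U)=\E\langle q_s(U),\mu(U)\rangle .
\]
If $\mu_t$ is the mean outcome under treatment $t$, this is the value of the policy. If $\mu_t$ indicates that $t$ is the best treatment, it is the probability of a correct assignment.

\subsection{The Attainable Values}

Let $p=p(U,\psi)$ and $q=q(U)$ range over measurable probability vectors on the treatments. Define
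\[
D(p,q)=\E\sum_tp_t\log\frac{p_t}{q_t},\qquad
\Omega(R)=\Big\{\big(\E\langle p,\psi\rangle,\ \E\langle q,\mu\rangle\big):D(p,q)\le R\Big\}.
\]
The rule $p$ may look at the realized scores, as a trained network does on its sample. The rule $q$ may not.

\begin{theorem}\label{thm:region}
Under Assumptions \ref{as:data} and \ref{as:size}, the set $\{(\hat V(s),V(s)):s\in\cS_n\}$ converges in probability, in Hausdorff distance, to the compact convex set $\Omega(R)$.
\end{theorem}

For fixed $p$, the minimum of $D(p,q)$ over $q$ is the mutual information, given $U$, between $\psi$ and a treatment drawn from $p$. The optimal value of the MIP therefore converges to the conditional distortion-rate function of the scores, with reward in place of distortion. The theorem also covers a solver that stops with a positive gap: the possible out-of-sample values are read from the corresponding part of $\Omega(R)$.

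\subsection{The Learned Policy}

To identify the optimum we exclude ties and redundant treatments.

\begin{assumption}\label{as:ties}
Almost surely $\psi$ has a unique largest coordinate $t^\circ$. For every $\beta>0$ and almost every $u$, there is no $v\ne0$ with $\sum_tv_t=0$ such that $\sum_tv_te^{\beta\psi_t}=0$ almost surely given $U=u$.
\end{assumption}

For two treatments the second condition follows from the first. For $\beta>0$ let
\[
\Phi_\beta(q)=\E\log\sum_tq_t(U)e^{\beta\psi_t}.
\]
By Assumption~\ref{as:ties}, the corresponding conditional expectation given $U=u$ is strictly concave in $q(u)$. Hence $\Phi_\beta$ has an almost surely unique maximizer $q_\beta$. It is the log-optimal portfolio in a market where treatment $t$ returns $e^{\beta\psi_t}$. Put
\[
p_{\beta,t}=\frac{q_{\beta,t}\,e^{\beta\psi_t}}{\sum_{t'}q_{\beta,t'}\,e^{\beta\psi_{t'}}},\qquad I(\beta)=D(p_\beta,q_\beta).
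\]
Let $q^\circ(U)$ be the law of $t^\circ$ given $U$, and let $R_c$ be the conditional entropy of $t^\circ$ given $U$. We call a data-dependent policy $\hat s$ \emph{nearly optimal} if its objective value is within $o_P(1)$ of the maximum. Exact solutions qualify, however ties are broken.

\begin{theorem}\label{thm:curve}
Under Assumptions \ref{as:data}--\ref{as:ties}, the following hold with convergence in probability.
\begin{enumerate}
\item[(a)] If $R<R_c$, there is $\beta>0$ with $I(\beta)=R$. For any such $\beta$ and every nearly optimal $\hat s$,
\[
\hat V(\hat s)\to\E\langle p_\beta,\psi\rangle,\qquad
\E_U|q_{\hat s}(U)-q_\beta(U)|\to0,\qquad
V(\hat s)\to\E\langle q_\beta,\mu\rangle .
\]
\item[(b)] If $R\ge R_c$, the optimal value tends to $\E\max_t\psi_t$. For nearly optimal $\hat s$, the distance from $V(\hat s)$ to the interval
\[
\big\{\E\langle q,\mu\rangle:\ \E\KL(q^\circ\|q)\le R-R_c\big\}
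\]
tends to zero. Every point of this interval is the limit for some nearly optimal $\hat s$.
\item[(c)] Let the program also choose the width $k\le K$, with objective $\hat V(s)-\lambda\kappa_Lkd\log K/n$. If $\lambda>0$ and $I(1/\lambda)\le R$, every nearly optimal $\hat s$ has $\E_U|q_{\hat s}(U)-q_{1/\lambda}(U)|\to0$.
\end{enumerate}
\end{theorem}

The network is deterministic, but it uses the irrelevant covariates to run the lottery $q_\beta$. The first-order conditions for $q_\beta$ show which patients are exempt:
\begin{equation}\label{eq:pure}
q_{\beta,t}(u)=1\quad\Longleftrightarrow\quad \E\big[e^{\beta(\psi_{t'}-\psi_t)}\mid U=u\big]\le1\ \text{ for all }t'.
\end{equation}

We prove the theorems through four intermediate results. The first concerns a single output unit.

\begin{proposition}\label{prop:stable}
Fix $\varepsilon\in(0,1)$. Let $Y$ be a Gaussian vector of dimension at most $K$, with any mean, unit variances, and covariance $Q\preceq(2-\varepsilon)I$. Let $Y'$ be a jointly Gaussian copy with $\Cov(Y,Y')=(\cos\vartheta)Q$, where $0\le\vartheta\le2K^{-\varepsilon}$. For any $g(y)=a_0+\sum_ka_k\one[y_k\ge0]$,
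\[
\PP\big(\one[g(Y)\ge0]\ne\one[g(Y')\ge0]\big)\le C_\varepsilon K^{-\varepsilon/8}.
\]
\end{proposition}

For independent unbiased bits, stability of this kind is Peres's theorem \cite{Peres}. The constant 2 is sharp. At $Q\preceq2I$ the coordinates can come in perfectly correlated pairs, and $g$ can detect a union of $K/2$ slabs of thickness $1/K$, which is not stable. The proof, given in the appendix, uses Gaussian integration by parts to show that $g(Y)$ is unlikely to be near zero.

\begin{proposition}\label{prop:net}
Under Assumptions \ref{as:data} and \ref{as:size}, for every $\iota>0$ there is $\cN\subseteq\cS$ with $\log|\cN|\le(R+o(1))n$ such that every $s\in\cS$ has some $s_0\in\cN$ with $\PP(s(X)\ne s_0(X))\le\iota$.
\end{proposition}

For $L\ge2$ this is a standard count. For $L=1$ we must save a factor of two, and we sketch how. We choose a precision for each hidden unit by a determinant maximization, in the manner of Forster's normalization \cite{Forster}. A unit is refined as long as its leverage score, which is the marginal cost of refining it, is below $\frac12+\varepsilon$. Units that reach full precision are essentially known. The others satisfy the spectral condition of Proposition~\ref{prop:stable}.

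\begin{proposition}\label{prop:converse}
Under Assumptions \ref{as:data} and \ref{as:size}, for every $\beta>0$,
\[
\sup_{s\in\cS}\big\{\beta\hat V(s)-\Phi_\beta(q_s)\big\}\le R+o_P(1).
\]
\end{proposition}

This follows from a union bound over $\cN$. The last proposition shows that the union bound loses nothing.

\begin{proposition}\label{prop:attain}
Under Assumptions \ref{as:data} and \ref{as:size}, for every $(v,v')\in\Omega(R)$,
\[
\inf_{s\in\cS^\circ}\big\{|\hat V(s)-v|+|V(s)-v'|\big\}\to0\quad\text{in probability}.
\]
\end{proposition}

To prove it, we draw a random network that follows $q$ on new patients, and tilt the sample so that the network follows $p$ there. If $D(p,q)<R$, the tilted sample holds too little information to locate the network. We deduce that tilting changes the expected infimum by $o(1)$. With two hidden layers, the network counts its active units modulo an integer. With one, it is a decision list of thin slabs.

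\section{Examples of Prescriptive Problems}

We evaluate the limit in four problems with two treatments. Let $h$ denote the binary entropy function.

\medskip\noindent\textbf{Label noise.} Let $\psi$ be the indicator vector of a label that differs from an arbitrary target function of $U$ with probability $e<\frac12$, independently of $U$. Then $R_c=h(e)$. Write $\delta=1/(1+\exp\beta)$, and let $q$ be the weight on the wrong label. Up to a constant, $\Phi_\beta=(1-e)\log(1-y)+e\log y$ with $y=\delta+(1-2\delta)q$. For $\delta<e$ the maximum is at $y=e$, and $I(\beta)=h(e)-h(\delta)$. Thus for $R<h(e)$,
\[
\text{training error}\to\delta,\qquad
\text{test error}\to e+(1-2e)\frac{e-\delta}{1-2\delta},
\]
where $\delta\in(0,e)$ solves $h(\delta)=h(e)-R$.

\medskip\noindent\textbf{Gaussian scores.} Suppose that $\psi_1-\psi_2\sim N(\tau(U),\sigma^2)$ given $U$. This holds for exact doubly robust scores in a balanced trial with homoscedastic Gaussian noise. Let $R<R_c$. By \eqref{eq:pure}, the patients who receive the better treatment with limiting probability one are exactly those with $|\tau(U)|\ge\beta\sigma^2/2$. All others face a lottery.

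\medskip\noindent\textbf{Worse than a coin toss.} Let treatments 1 and 2 succeed with probabilities $0.2$ and $0.1$ for every patient, and let clinicians give treatment 1 with probability $0.9$. Use doubly robust scores with the true means and propensities. Treatment 2 has the larger score exactly when treatment 1 was given and failed, or treatment 2 was given and succeeded. This has probability $0.72+0.01$. At $R=R_c=h(0.73)$, the interval in Theorem~\ref{thm:curve}(b) is a single point. Every nearly optimal network then gives the inferior treatment to 73\% of new patients in the limit. The clinicians gave it to 10\%.

\medskip\noindent\textbf{Noiseless scores.} If $\psi$ is the vector of true conditional mean outcomes, then $R_c=0$. By Theorem~\ref{thm:curve}(b) and Jensen's inequality, the limiting probability of correct assignment among nearly optimal networks ranges over exactly $[e^{-R},1]$. Any fixed penalty $\lambda>0$ restores the value 1, by part (c) and \eqref{eq:pure}. This agrees qualitatively with the low-noise experiment recalled in the introduction.

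\section{Managerial Implications}

Within the model studied here, the results have three consequences for practice.
\begin{enumerate}
\item \textbf{Unbiased scores are not enough.} The learned policy depends on the whole conditional law of the scores. Skewed scores, such as those produced by rare outcomes, can push it toward the wrong treatment even when the nuisance models are exact.
\item \textbf{A second hidden layer doubles the data requirement.} At equal width, a network with two hidden layers needs twice as many patients to reach the same point of the curve. Further layers have no effect to leading order.
\item \textbf{A penalty has a patient-level meaning.} When $I(1/\lambda)\le R$, condition \eqref{eq:pure} with $\beta=1/\lambda$ identifies the patients whose treatment does not depend on irrelevant features. For every other patient it does.
\end{enumerate}

\section{Conclusions}

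We have determined the in-sample value, the out-of-sample value and the treatment shares of globally optimal 0-1 networks in the medium data regime. The results are asymptotic. They neglect terms of relative order at least $1/\log K$, so they should not be read as numerical predictions for widths such as 3 or 10. We have not treated non-Gaussian irrelevant covariates, widths comparable to $d$, a fixed numerical tolerance, or penalties on individual weights.

\begin{thebibliography}{99}\small
\bibitem{PHM} V. Patil, K. Hoppe, Y. Mintz. Applications of 0-1 neural networks in prescription and prediction. arXiv:2402.18851, 2024.
\bibitem{KT} T. Kitagawa, A. Tetenov. Who should be treated? Empirical welfare maximization methods for treatment choice. \emph{Econometrica} 86, 2018.
\bibitem{AW} S. Athey, S. Wager. Policy learning with observational data. \emph{Econometrica} 89, 2021.
\bibitem{ZAW} Z. Zhou, S. Athey, S. Wager. Offline multi-action policy learning: generalization and optimization. \emph{Oper. Res.} 71, 2023.
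\bibitem{Wang} Z. Wang. Neural networks of outcome weighted learning for individualized treatment rules. arXiv:2607.16407, 2026.
\bibitem{AWZ} C. Ai, Z. Wu, Z. Zhang. Data-automated policy learning for nonlinear welfare. arXiv:2606.01659, 2026.
\bibitem{SJ} A. Swaminathan, T. Joachims. The self-normalized estimator for counterfactual learning. \emph{NeurIPS}, 2015.
\bibitem{SST} H. S. Seung, H. Sompolinsky, N. Tishby. Statistical mechanics of learning from examples. \emph{Phys. Rev. A} 45, 1992.
\bibitem{HKST} D. Haussler, M. Kearns, H. S. Seung, N. Tishby. Rigorous learning curve bounds from statistical mechanics. \emph{Mach. Learn.} 25, 1996.
\bibitem{Aubin} B. Aubin, A. Maillard, J. Barbier, F. Krzakala, N. Macris, L. Zdeborov\'a. The committee machine: computational to statistical gaps in learning a two-layers neural network. \emph{NeurIPS}, 2018.
\bibitem{Harel} I. Harel, W. Hoza, G. Vardi, I. Evron, N. Srebro, D. Soudry. Provable tempered overfitting of minimal nets and typical nets. \emph{NeurIPS}, 2024.
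\bibitem{ZS} X. Zhu, N. Srebro. Quantifying overfitting along the regularization path for two-part-code MDL in supervised classification. \emph{COLT}, 2025.
\bibitem{vE} T. van Erven, P. Gr\"unwald, N. Mehta, M. Reid, R. Williamson. Fast rates in statistical and online learning. \emph{JMLR} 16, 2015.
\bibitem{MD} G. Mitchison, R. Durbin. Bounds on the learning capacity of some multi-layer networks. \emph{Biol. Cybern.} 60, 1989.
\bibitem{BH} E. Baum, D. Haussler. What size net gives valid generalization? \emph{Neural Comput.} 1, 1989.
\bibitem{XKO} Y. Xiong, C. Kwon, J.-H. Oh. The storage capacity of a fully-connected committee machine. \emph{NeurIPS}, 1997.
\bibitem{NO} S. Nishiyama, M. Ohzeki. Solution space and storage capacity of fully connected two-layer neural networks with generic activation functions. arXiv:2404.13404, 2024.
\bibitem{Stojnic} M. Stojnic. Capacity of the treelike sign perceptrons neural networks with one hidden layer -- RDT based upper bounds. arXiv:2312.08244, 2023.
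\bibitem{Baum} E. Baum. On the capabilities of multilayer perceptrons. \emph{J. Complexity} 4, 1988.
\bibitem{MO} K. Mimura, M. Okada. Statistical mechanics of lossy compression using multilayer perceptrons. \emph{Phys. Rev. E} 74, 2006.
\bibitem{Kelly} J. Kelly. A new interpretation of information rate. \emph{Bell Syst. Tech. J.} 35, 1956.
\bibitem{CT} T. Cover, J. Thomas. \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.
\bibitem{Peres} Y. Peres. Noise stability of weighted majority. arXiv:math/0412377, 2004.
\bibitem{Forster} J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. Syst. Sci.} 65, 2002.
\bibitem{Haussler} D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory A} 69, 1995.
\bibitem{Maurer} A. Maurer. A vector-contraction inequality for Rademacher complexities. \emph{ALT}, 2016.
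\bibitem{Marton} K. Marton. A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inf. Theory} 32, 1986.
\bibitem{NZ} J. Niles-Weed, I. Zadik. The all-or-nothing phenomenon in sparse tensor PCA. \emph{NeurIPS}, 2020.
\end{thebibliography}

\appendix
\section{Proofs}

Constants $c,C$ may depend on quantities held fixed as $n\to\infty$. We write $\varphi$ for the standard normal density. We use two counting facts.

First, a threshold network whose units have $k_1,k_2,\dots$ parameters produces at most $\prod_j(eN/k_j)^{k_j}$ labelings of $N\ge\max_jk_j$ points. With $W$ parameters in total, its VC dimension is $O(W\log W)$ \cite{BH}. Under Assumption~\ref{as:size}, for fixed $m$, the class $\cS$ therefore produces at most $\exp((1+o(1))Kd\log K)\le e^{(2R+o(1))n}$ labelings of $mn$ points.

Second, under any probability law, a class of VC dimension $v$ contains an $\iota$-net of size at most $e(v+1)(2e/\iota)^v$ \cite{Haussler}. Call a network \emph{small} if it has at most $K+r$ inputs and at most $L$ hidden layers of width $K$. For small networks, the sets $\{s=t\}$ have VC dimension $O(K^2\log K)=o(n)$. So small networks have $\iota$-nets of size $e^{o(n)}$.

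\subsection{Proof of Proposition \ref{prop:stable}}

We may assume that $K$ is large. Replacing $Q$ by $(1-\iota)Q+\iota I$ and letting $\iota\to0$, we may assume that $Q$ is nonsingular. Changing signs of coordinates and dropping zero weights, we may assume that all $a_k>0$ for $k\ge1$. Put $b=K^{-\varepsilon/4}$ and $\nu=K^{\varepsilon/2}$. Bits whose mean $m_k=\E Y_k$ has $|m_k|>1/b$ can be replaced by constants, at a total cost of $2Ke^{-1/(2b^2)}$. So assume $|m_k|\le1/b$.

Let $f_k$ be the density of $Y_k$, let $f_{kl}$ be that of $(Y_k,Y_l)$, and let $\pi_k=f_k(0)$. Write $\|\alpha\|_\pi^2=\sum_k\pi_k\alpha_k^2$. We record three facts.
\begin{enumerate}
\item[(i)] Since $Q^2\preceq(2-\varepsilon)Q$, we have $\sum_{l\ne k}Q_{kl}^2\le1-\varepsilon$.
\item[(ii)] For each $j\ge1$, the Hermite component of degree $j$ of a sum $\sum_kG_k(Y_k)$ has squared norm at most $\|Q\|$ times the sum of those of its terms. This is because the $j$th entrywise power of a correlation matrix $Q$ has norm at most $\|Q\|$, by Schur's inequality. In particular $\Var\sum_kG_k\le\|Q\|\sum_k\Var G_k$.
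\item[(iii)] For $|y|\le b$ and $k\ne l$,
\[
f_k(y)\le e\pi_k,\qquad f_{kl}(y,0)\le C\pi_k,\qquad |f_{kl}(y,0)-f_k(y)\pi_l|\le C|Q_{kl}|\sqrt{\pi_k\pi_l}.
\]
The second bound uses $\Var(Y_l\mid Y_k)\ge\varepsilon$. The third follows from Mehler's expansion and Cram\'er's bound $1.09\,e^{x^2/4}$ on the normalized Hermite polynomials.
\end{enumerate}

\emph{Step 1: the noise moves $g$ little.} Join $Y$ to $Y'$ by the path $m+(Y-m)\cos t+Y''\sin t$, $0\le t\le\vartheta$, with $Y''\sim N(0,Q)$ independent. By Rice's formula, bit $k$ flips with probability at most $\vartheta\pi_k$. If $\sum_k\pi_k\le\nu$, we are done.

Otherwise choose $\sigma>0$ so that $c_k=\min(1,a_k/\sigma)$ satisfies $\|c\|_\pi^2=\nu$. The probability that some bit with $a_k\ge\sigma$ flips is at most $\vartheta\nu$. By (ii), applied in each degree, the other bits change $g$ by at most $2\vartheta\nu\sigma^2$ in mean square. Hence
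\[
\PP(|g(Y)-g(Y')|>\sigma)\le3\vartheta\nu\le6K^{-\varepsilon/2}.
\]
It remains to bound $\PP(|g(Y)|\le\sigma)$.

\emph{Step 2: conditioning on one hyperplane matters little.} Let $F=\phi(g(Y)/\sigma)$, where $\phi:\R\to[0,1]$ is 1-Lipschitz. Let $F^{k,j}$ be $F$ with bit $k$ set to $j\in\{0,1\}$, and write $\E_k$ for expectation given $Y_k=0$. We claim that, for both values of $j$,
\begin{equation}\label{eq:palm}
\big\|(\E_kF^{k,j}-\E F)_k\big\|_\pi\le C\big(b^{-1/2}+\sqrt{b\nu}\big).
\end{equation}
We treat $j=1$; the other case follows by reflection. Let
\[
B(y)=(1-y/b)\one[0\le y\le b],\qquad \zeta_k=(Y_k-m_k)B(Y_k)+b^{-1}\one[0\le Y_k\le b].
\]
Apply the identity $\E[(Y_k-m_k)G]=\sum_lQ_{kl}\E[\partial_lG]$, with distributional derivatives, to $G=F\,B(Y_k)$. This gives
\[
\pi_k\E_kF^{k,1}=\E[F\zeta_k]-\sum_{l\ne k}Q_{kl}\,\pi_l\,\E_l\big[(F^{l,1}-F^{l,0})B(Y_k)\big].
\]
The case $F=1$ shows that $\E\zeta_k=\pi_k$. For a vector $\alpha$, put $W_l=\sum_{k\ne l}\alpha_kQ_{kl}B(Y_k)$. Since $|F^{l,1}-F^{l,0}|\le c_l$, the Cauchy--Schwarz inequality yields
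\[
\Big|\sum_k\alpha_k\pi_k(\E_kF^{k,1}-\E F)\Big|
\le\Big(\Var\sum_k\alpha_k\zeta_k\Big)^{1/2}+\sqrt\nu\,\Big(\sum_l\pi_l\E_lW_l^2\Big)^{1/2}.
\]
We have $|\zeta_k|\le3b^{-1}\one[0\le Y_k\le b]$. So the variance is at most $C\|\alpha\|_\pi^2/b$, by (ii) and (iii).

For the second term, note that the conditional correlation matrix given $Y_l$ has norm at most $2/\varepsilon$. Using (i)--(iii), $\|Q-I\|\le1$ and $\pi_l\le1$, we obtain
\begin{align*}
\sum_l\pi_l\Var(W_l\mid Y_l=0)&\le C\sum_{k\ne l}\alpha_k^2Q_{kl}^2\,b\pi_k\le Cb\|\alpha\|_\pi^2,\\
\sum_l\pi_l(\E_lW_l-\E W_l)^2&\le Cb^2\sum_l\Big(\sum_{k\ne l}Q_{kl}^2|\alpha_k|\sqrt{\pi_k}\Big)^2\le Cb^2\|\alpha\|_\pi^2,\\
\sum_l\pi_l(\E W_l)^2&\le\sum_k\alpha_k^2\big(\E B(Y_k)\big)^2\le Cb^2\|\alpha\|_\pi^2 .
\end{align*}
Duality now gives \eqref{eq:palm}.

\emph{Step 3: anticoncentration.} Let $\phi_1(x)$ and $\phi_2(x)$ be $(x+3)/6$ and $2-|x|$, each clipped to $[0,1]$. Let $F_1,F_2$ be the corresponding variables. For $a\ge0$ we have $\min(1,a)\phi_2(x)\le6(\phi_1(x+a)-\phi_1(x))$. Therefore
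\[
0\le c_k\E_kF_2^{k,0}\le6\big(\E_kF_1^{k,1}-\E_kF_1^{k,0}\big).
\]
Take $\|\cdot\|_\pi$ and apply \eqref{eq:palm} three times. This gives $\sqrt\nu\,\E F_2\le C(b^{-1/2}+\sqrt{b\nu})$. Hence $\PP(|g(Y)|\le\sigma)\le\E F_2\le CK^{-\varepsilon/8}$. \qed

\subsection{Proof of Proposition \ref{prop:net}}

Let $L\ge2$. Replace each first-layer unit by an element of an $\iota/(2K)$-net of halfspaces. There are $\exp((1+o(1))Kd\log K)$ choices. For each choice, the remaining layers form a small network, which has an $\iota/2$-net of size $e^{o(n)}$. This proves the claim.

Now let $L=1$. Fix $\varepsilon\in(0,\frac14)$ and put $\eta=K^{-\varepsilon}$. Take $s\in\cS$. Hidden units with no weight on $Z$ are constant given $U$. Scale the other $k\le K$ units so that their weights $w_j$ on $Z$ are unit vectors.

\emph{Step 1: choosing precisions.} For $x\in(0,K^{2+2\varepsilon}]^k$, let $\Gamma_{ij}=\sqrt{x_ix_j}\langle w_i,w_j\rangle$. Choose $x$ to maximize
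\[
(\tfrac12+\varepsilon)\sum_j\log x_j-\log\det(I+\Gamma).
\]
A maximizer exists, because the objective tends to $-\infty$ when any $x_j\to0$. At $x=(1,\dots,1)$ the objective is at least $-K\log2$, by Hadamard's inequality. So the maximizer satisfies
\begin{equation}\label{eq:det}
\tfrac12\log\det(I+\Gamma)\le(\tfrac12+\varepsilon)(1+\varepsilon)K\log K+K .
\end{equation}
Let $H=\Gamma(I+\Gamma)^{-1}$, so that $H\preceq I$ and $H\preceq\Gamma$. The derivative of $\log\det(I+\Gamma)$ with respect to $\log x_j$ is $H_{jj}$. Each unit is thus either \emph{frozen}, with $x_j=K^{2+2\varepsilon}$, or \emph{free}, with $H_{jj}=\frac12+\varepsilon$.

\emph{Step 2: stability.} Condition on $U$. Let $Y_j$ be $\sqrt{x_j}$ times the input to unit $j$, so that $Y$ has covariance $\Gamma$. For $0\preceq N\preceq\Gamma$, take two copies of $Y$ that share a Gaussian summand of covariance $\Gamma-N$ and have independent summands of covariance $N$. Let $\epsilon(N)$ be the probability that they receive different treatments. It is the sum over $t$ of the expected conditional variance of $\one[s=t]$ given the shared summand. Hence it is nondecreasing in $N$.

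We claim that $\epsilon(\eta^2H)=o(1)$, uniformly in $s$ and $U$. Write the two copies as $M+\Xi$ and $M+\Xi'$. Here $M$ has covariance $\Gamma-H$, and it is independent of the pair $\Xi,\Xi'\sim N(0,H)$, which has cross-covariance $(1-\eta^2)H$. A frozen unit has $\Var M_j\ge K^{2+2\varepsilon}-1$ and $\Var\Xi_j\le1$. So, with probability $1-O(K^{-\varepsilon})$, all frozen bits in both copies equal $\one[M_j\ge0]$. Replace them by these values and condition on $M$. The correlation matrix of the free units is at most $(\frac12+\varepsilon)^{-1}I\preceq(2-\varepsilon)I$, and $\arccos(1-\eta^2)\le2\eta$. Proposition~\ref{prop:stable}, applied to each of the $T$ output units, proves the claim.

\emph{Step 3: a family of subspaces.} Take a singular value decomposition $OSE$ of the matrix with rows $\sqrt{x_j}w_j$, where $E\in\R^{k\times d}$ has orthonormal rows. Let $A$ be diagonal with entries $\lceil(1+S_{jj}^2)^{1/2}\rceil$. There are $K^{O(K)}$ possible matrices $A$, and $\det A\le2^K\det(I+\Gamma)^{1/2}$.

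The convex body $\{A\tilde E:\|\tilde E\|\le1\}$ contains the unit ball of the operator norm. By comparison of volumes, it has an $\eta$-net in that norm of size at most $(3/\eta)^{kd}(\det A)^d$. Fix such a net for each $A$. Choose an element $AE'$ within $\eta$ of $AE$, and let $P$ be the projection onto the row space of $E'$. Then
\[
\Cov(Y\mid U,PZ)=OS(E-E')(I-P)(E-E')^\top SO^\top\preceq\eta^2OSA^{-2}SO^\top\preceq\eta^2H .
\]
By Step 2, resampling $(I-P)Z$ changes $s(X)$ with probability $o(1)$. Hence there is a fixed $z_0$ such that $s(U,Z)=s(U,PZ+z_0)$ with probability $1-o(1)$. The right side is a small network in the input $(U,PZ)$.

Let $\cN$ be the union, over all possible $P$, of $\iota/2$-nets of these small networks. By \eqref{eq:det},
\[
\log|\cN|\le\big((\tfrac12+\varepsilon)(1+\varepsilon)+\varepsilon+o(1)\big)Kd\log K .
\]
Since $\varepsilon$ is arbitrary, the proposition follows. \qed

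\subsection{Proof of Proposition \ref{prop:converse}}

Truncating $\psi$ at a high level changes $\hat V$ and $\Phi_\beta$ by an arbitrarily small amount, uniformly, with probability tending to one. So assume that $\psi$ is bounded. Fix $\iota>0$. Let $\cN$ be the net of Proposition~\ref{prop:net} at accuracy $1/m$, where the integer $m\ge1/\iota$ satisfies $\iota\log m>3R+3$.

Put $G_s(u,\psi)=\log\sum_tq_{s,t}(u)e^{\beta\psi_t}$. Since $Z$ is independent of $(U,\psi)$, the variable $\exp(\beta\psi_{s(X)}-G_s(U,\psi))$ has mean one. By Markov's inequality and a union bound,
\[
\max_{s\in\cN}\Big\{\beta\hat V(s)-\frac1n\sum_iG_s(U_i,\psi_i)\Big\}\le R+o_P(1).
\]
Each $q_{s,t}$ is an average over $z$ of the indicators $u\mapsto\one[s(u,z)=t]$, which belong to small networks. The class of these averages thus has Rademacher complexity $O(\sqrt{K^2\log K/n})=o(1)$. The vector contraction inequality \cite{Maurer} bounds the Rademacher complexity of a $C$-Lipschitz function of a vector class by $\sqrt2C$ times the sum of the complexities of the coordinates. Since $G_s$ is a Lipschitz function of $q_s$, symmetrization shows that $n^{-1}\sum_iG_s(U_i,\psi_i)=\Phi_\beta(q_s)+o_P(1)$ uniformly. This proves the bound on $\cN$.

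To pass to $\cS$, we show that with probability tending to one, every pair $s\in\cS$, $s_0\in\cN$ with $\PP(s\ne s_0)\le1/m$ disagrees on at most $\iota n$ sample points. Suppose that some pair violates this, and draw $(m-1)n$ further points. With probability at least $\frac12$, that pair disagrees on at most $2n$ new points, and so on at most $3n$ points in all.

Condition on the pooled $mn$ points, of which the original sample is a uniformly random subset. There are at most $e^{(3R+o(1))n}$ disagreement sets. A given set of at most $3n$ points has $\iota n$ or more of them in the original sample with probability at most $2^{3n}m^{-\iota n}$. By the choice of $m$, the union bound tends to zero.

Replacing $s$ by $s_0$ therefore changes both $\hat V(s)$ and $\Phi_\beta(q_s)$ by at most $C\iota$. Let $\iota\to0$. \qed

\subsection{Proof of Proposition \ref{prop:attain}}

\subsubsection{Reductions}

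Let $(p,q)$ attain $(v,v')$. It suffices to treat targets arbitrarily close to $(v,v')$. By truncation, assume that $\psi$ and $\mu$ are bounded. By mixing both $p$ and $q$ with the uniform vector, assume that $D:=D(p,q)<R$ and that all entries of $p$ and $q$ are at least some $\iota>0$.

Next we make $q$ a step function. A list of closed halfspaces $H_1,\dots,H_{J-1}$, followed by $H_J=\R^r$, defines cells $\mathcal C_j=H_j\setminus\bigcup_{i<j}H_i$. Within any ball of radius $a_0$ about the origin, these cells can be made uniformly small. To see this, take $a=a_0,a_0-\tau,a_0-2\tau,\dots$ as long as $a\ge2\tau$. For each $a$, append finitely many halfspaces $\{\langle e,u\rangle\ge a-2\tau\}$, with $|e|=1$, that cover the shell $a-\tau\le|u|\le a$. Each cell then meets the ball in a set of diameter at most $4\sqrt{a_0\tau}$.

Continuous functions are dense in $L^1$, and $D$ is Lipschitz in $q$ when the entries of $q$ are bounded below. After decreasing $\iota$ if needed, we may thus assume that $q$ is constant on each cell, with entries that are multiples of $1/M_0$ for an integer $M_0$.

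For a finite collection of observations, define
\[
\Psi=\inf_{s\in\cS^\circ}\Big\{\Big|\frac1n\sum_{\text{observations}}\psi_{s(X)}-v\Big|+|V(s)-v'|\Big\}.
\]
Adding, removing or changing one observation changes $\Psi$ by $O(1/n)$. We must show that $\E\Psi\to0$.

\subsubsection{Planting}

A \emph{tilt} is a function $\Lambda(u,z,\psi)$ with values in $[\iota,1/\iota]$. Fix an integer $M\ge2/\iota$. Under $\PP_\Lambda$ there are $Mn$ independent slots. Each slot holds an observation whose subprobability density with respect to the law of $(X,\psi)$ is $\Lambda/M$, and is otherwise blank. Under $\PP_1$ there are $n+O_P(\sqrt n)$ ordinary observations. So it suffices to show that $\E_1\Psi\to0$.

Let $\theta$ be a random parameter, and draw the slots from $\PP_{\Lambda_\theta}$. A \emph{replica} $\theta'$ is an independent draw from the posterior of $\theta$ given the first $i$ slots. All estimates below are uniform over $0\le i\le Mn$. Inner products of tilts are taken in $L^2$ of the law of $(X,\psi)$. The next lemma combines Marton's transportation argument \cite{Marton} with a change of measure of the kind used for all-or-nothing transitions \cite{NZ}.

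\begin{lemma}\label{lem:plant}
\textup{(a)} Let $\Lambda_0$ be a nonrandom tilt. If $\E\langle\Lambda_\theta-\Lambda_0,\Lambda_{\theta'}-\Lambda_0\rangle\to0$, then $\E_\theta\E_{\Lambda_\theta}\Psi-\E_{\Lambda_0}\Psi\to0$.

\textup{(b)} Write $\theta=(w,\theta_-)$, and let $\Lambda_-$ be a tilt depending only on $\theta_-$. Let $\mathcal L$ be the log-likelihood ratio of $\PP_{\Lambda_\theta}$ to $\PP_{\Lambda_-}$ on the first $i$ slots. Suppose that every set $\mathcal B(\theta_-,\theta')$ has mass at most $\xi$ under the prior of $w$ given $\theta_-$. Then, for every $x$,
\[
\PP\big(w\in\mathcal B(\theta_-,\theta')\big)\le\PP(\mathcal L>x)+e^x\xi .
\]
Given $\theta$, the variance of $\mathcal L$ is $O(n\|\Lambda_\theta-\Lambda_-\|^2)$. With $\chi(y)=y\log y-y+1$, its mean is at most
\[
n\,\E\big[\Lambda_-\chi(\Lambda_\theta/\Lambda_-)\big]+O\big(n(\E[\Lambda_\theta-\Lambda_-])^2\big).
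\]
\end{lemma}

\begin{proof}
(a) Given the first $i$ slots, the next slot has tilt $\bar\Lambda$, the posterior mean of $\Lambda_\theta$. Its relative entropy from a slot with tilt $\Lambda_0$ is at most the $\chi^2$ divergence, and hence at most $C\|\bar\Lambda-\Lambda_0\|^2$. The expectation of this squared norm is the inner product in the hypothesis. By the chain rule, the mixture has relative entropy $o(n)$ from $\PP_{\Lambda_0}$. Under the product law $\PP_{\Lambda_0}$, bounded differences give $\log\E e^{t(\Psi-\E\Psi)}\le Ct^2/n$. The variational formula for relative entropy then bounds the difference of the means by $C\sqrt{o(n)/n}$.

(b) The replica is generated from the slots by a fixed Markov kernel. On $\{\mathcal L\le x\}$, the joint law of $\theta$, the $i$ slots and $\theta'$ is at most $e^x$ times the law obtained by drawing the slots from $\PP_{\Lambda_-}$. Under the latter law, $w$ and $\theta'$ are independent given $\theta_-$. This proves the inequality.

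Given $\theta$, the variable $\mathcal L$ is a sum of at most $Mn$ independent terms with nonnegative means. The logarithm is Lipschitz on the range of the tilts, which gives the variance bound. The two terms in the mean come from the observations and from the blanks, whose probability is at least $\frac12$.
\end{proof}

Our parameters will be uniformly random matrices $\theta$ with at most $K$ orthonormal rows $w_k\in\R^d$. The coordinates of $Y=\theta Z$ are then independent standard normals. Fix a small $\varepsilon\in(0,\frac14)$, and from now on put $\eta=K^{-1+\varepsilon}$.

If $w$ is uniform on the unit sphere of a subspace of dimension at least $d-K$, and $\mathcal V$ is a subspace of dimension at most $2K$, then
\begin{equation}\label{eq:ball}
\PP(\operatorname{dist}(w,\mathcal V)\le\eta)\le2^{d/2}\eta^{d-3K}=\exp\big(-(1-\varepsilon+o(1))d\log K\big).
\end{equation}
Indeed, projecting $\mathcal V$ into the first subspace only decreases the distance. The cone from the origin to the event then lies in a product of balls of radii $1$ and $\eta$. A product of two unit balls lies in the ball of radius $\sqrt2$, so comparing volumes gives \eqref{eq:ball}.

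For fixed $\theta,\theta'$, let $\Sigma=\Cov(Y\mid\theta'Z)$ and $\Sigma'=\Sigma(I+\Sigma/\eta^2)^{-1}$. Then $\Sigma'\preceq\Sigma$ and $\Sigma'\preceq\eta^2I$. Let $\Delta,\tilde\Delta\sim N(0,\Sigma')$ be independent of each other and of $Y$. For every complex $F$ with $|F|\le C$,
\begin{equation}\label{eq:decor}
\E\big|\E[F(Y)\mid\theta'Z]\big|^2\le\E\big[F(Y+\Delta)\overline{F(Y+\tilde\Delta)}\big]+o(1).
\end{equation}
Indeed, by Jensen's inequality the left side is at most $\E|\E_\Delta F(Y_1+\Delta)|^2$, where $Y_1\sim N(0,I-\Sigma')$. By Pinsker's inequality, the total variation distance between the laws of $Y_1$ and $Y$ is $O(\sqrt K\eta^2)=o(1)$.

\subsubsection{Two or More Hidden Layers}

Choose $\varepsilon$ with $D<(1-\varepsilon)^2R$. Let $\theta$ have $K_1=K-J$ rows, and put $N=\sum_k\one[Y_k\ge0]$. In each cell, assign $M_0q_t$ of the residues modulo $M_0$ to treatment $t$. Let $t_\theta(X)$ be the treatment assigned to the residue of $N$. This residue is asymptotically uniform.

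\emph{The network.} The first layer computes the bits of $Y$ and the indicators of $H_1,\dots,H_J$. The integer $N^*=N+(K+1)\sum_j2^j\one[U\in H_j]$ determines $t_\theta$. With probability $1-o(1)$, it lies in a fixed set of $O(K^{2/3})$ integers. The second layer computes $\one[N^*\ge a]$ for each $a$ in this set. Extend $t_\theta$ from this set to a step function of $N^*$. The indicators of its values are affine in the second-layer bits, and further layers can copy those bits. This gives $s_\theta\in\cS^\circ$ with $\PP(s_\theta\ne t_\theta)=o(1)$.

\emph{The tilt.} Let $\Lambda_\theta=p_t/q_t$ at $t=t_\theta(X)$. Then $\E[\Lambda_\theta\psi_{s_\theta(X)}]\to v$ and $V(s_\theta)\to v'$. By the law of large numbers, $\E_{\Lambda_\theta}\Psi\to0$. It remains to verify the hypothesis of Lemma~\ref{lem:plant}(a) with $\Lambda_0=1$.

The average of $\Lambda_\theta$ over the residues is $\sum_tp_t=1$. So $\Lambda_\theta-1$ is a linear combination of the functions $\omega^N$, where $\omega\ne1$ is an $M_0$th root of unity, with bounded coefficients depending on $(U,\psi)$. Since $\Lambda_{\theta'}$ depends on $Z$ only through $\theta'Z$, it suffices to show that the right side of \eqref{eq:decor} tends to zero in probability for $F=\omega^N$.

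\emph{The replica misses many directions.} Let $d_k$ be the distance from $w_k$ to the span of $w_1,\dots,w_{k-1}$ and the rows of $\theta'$. Let $\mathcal B$ be the set of $\theta$ for which at least $(1-\varepsilon)K_1$ of the $d_k$ are at most $\eta$. Applying \eqref{eq:ball} row by row, and summing over the subsets of rows, shows that $\mathcal B$ has prior mass at most $\exp(-((1-\varepsilon)^2R+o(1))n)$.

Apply Lemma~\ref{lem:plant}(b) with $w=\theta$ and $\Lambda_-=1$. The mean of $\mathcal L$ is at most $(D+o(1))n$, and its variance is $O(n)$. Taking $x/n$ strictly between $D$ and $(1-\varepsilon)^2R$ gives $\PP(\theta\in\mathcal B)\to0$.

Suppose $\theta\notin\mathcal B$. The $d_k^2$ are the successive conditional variances for $\Sigma$. Adding independent noise of variance $\eta^2$ to each coordinate increases each of them by at least $\eta^2$. Therefore
\[
\det(I+\Sigma/\eta^2)\ge\prod_k(1+d_k^2/\eta^2)\ge2^{\varepsilon K_1}.
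\]
For $0\le y\le\eta^{-2}$ we have $\log(1+y)\le C(\log K)\,y/(1+y)$. It follows that $\tr\Sigma'\ge cK\eta^2/\log K$.

With probability $1-o(1)$, we then have $|\Delta-\tilde\Delta|^2\ge\tr\Sigma'$ by Chebyshev's inequality, and all coordinates of $\Delta$ and $\tilde\Delta$ are $O(\eta\sqrt{\log K})$. On this event
\[
\sum_k|\Delta_k-\tilde\Delta_k|\ge cK^\varepsilon(\log K)^{-3/2}.
\]
Given $\Delta$ and $\tilde\Delta$, the expectation on the right of \eqref{eq:decor} is $\prod_k(1-y_k+y_k\omega^{\pm1})$. Here $y_k$ is the probability that $Y_k$ lies between $-\Delta_k$ and $-\tilde\Delta_k$. The modulus of this product is at most $\exp(-c\sum_k|\Delta_k-\tilde\Delta_k|)$, which tends to zero. This completes the case $L\ge2$.

\subsubsection{One Hidden Layer}

Let $C_0\ge1$ bound $y'\chi(y/y')$ for $y,y'\in[\iota,1/\iota]$. Choose $\varepsilon$ and $\gamma>0$ so small that
\begin{equation}\label{eq:budget}
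(1+2\gamma)(D+2C_0\gamma)<(1-2\varepsilon)R .
\end{equation}
Then choose a large integer $B$. Finally, for each $j$ choose a finite sum
\[
\rho_j(u)=\sum_a\rho_{ja}\,\varphi(\ell_{ja}(u))\le2,\qquad\rho_{ja}>0,\quad\ell_{ja}\text{ affine},
\]
with $\E|\rho_j(U)-\one[U\in H_j]|$ as small as we wish. Such sums arise by smoothing the indicator of a long interval with a narrow Gaussian kernel and taking Riemann sums.

\emph{The network.} Each cell $\mathcal C_j$ of positive probability receives $B$ \emph{batches} of slabs. For each $a$ and $t$, batch $b$ contains $\lfloor\gamma\rho_{ja}q_t/\delta\rfloor$ slabs with label $t$, where $q$ is evaluated on $\mathcal C_j$. These slabs have the form
\[
\{0\le\langle w_k,z\rangle+\ell_{ja}(u)<\delta\},\qquad
\delta=\frac{(1-2\varepsilon)\,d\log K}{n\,e_{jbat}},
\]
where
\[
e_{jbat}=\E\Big[\one[U\in\mathcal C_j]\,e^{-(b-1)\gamma\rho_j(U)}\,\varphi(\ell_{ja}(U))\,\big(\chi(p_t/q_t)+2C_0\gamma\big)\Big]>0 .
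\]
Every $\delta$ is of order $1/K$. We have $\sum_tq_t\chi(p_t/q_t)=\KL(p\|q)$ and $\sum_{b\ge1}\gamma\rho_je^{-(b-1)\gamma\rho_j}\le1+2\gamma$. So the total number of slabs is at most
\[
\frac{(1+2\gamma)(D+2C_0\gamma)\,n}{(1-2\varepsilon)\,d\log K}.
\]
By \eqref{eq:budget} and $\kappa_1=\frac12$, this is less than $(K-J)/2$ for large $n$.

The directions $w_k$ of all slabs form one uniformly random orthonormal system. Given $U$, the events that $X$ lies in the various slabs are therefore independent. Their probabilities are $\delta\varphi(\ell_{ja}(U))+O(K^{-2})$. In a batch of cell $j$, the numbers of slabs of each label $t$ that contain $X$ are asymptotically independent Poisson variables with means $\gamma\rho_j(U)q_t$.

Form a decision list as follows. For $j=1,\dots,J$, list the batches of cell $j$ in order, and then $H_j$ with label 1. Let $s_\theta(X)$ be the label of the first set that contains $X$. The indicator of a slab is the difference of two hidden bits, so fewer than $K$ hidden units are needed. Output unit $t$ gives weight $2^{-i}$ to the indicator of the $i$th set if its label is $t$, and weight $-2^{-i}$ otherwise. Hence $s_\theta\in\cS^\circ$.

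\emph{The tilt.} Start from $\Lambda=1$ and process the batches in order. For batch $b$ of cell $j$, let $\mathcal A$ be the event that $U\in\mathcal C_j$ and that $X$ lies in no slab of an earlier batch of this cell. On $\mathcal A$ the current tilt equals 1. Change it to $p_t/q_t$ on the part of $\mathcal A$ where $X$ lies in exactly one slab of the batch, with $t$ the label of that slab.

\emph{One batch changes $\E\Psi$ by $o(1)$.} Condition on the directions of all earlier batches. Let $\Lambda_0$ be the tilt before the step. For this part of the proof, let $\theta$ consist of the directions of the current batch. Both $\theta$ and its replica are orthogonal to the earlier directions. We have $\Lambda_\theta-\Lambda_0=\one_{\mathcal A}F(Y)$, where for each $(U,\psi)$ the function $F$ is a bounded function of the slab indicators. On $\mathcal C_j$, uniformly,
\[
\E_YF=\gamma\rho_je^{-\gamma\rho_j}\sum_tq_t(p_t/q_t-1)+o(1)=o(1).
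\]
Given $U$, the event $\mathcal A$ is independent of $(\theta Z,\theta'Z)$. By Lemma~\ref{lem:plant}(a), it therefore suffices to show that the right side of \eqref{eq:decor} is $(\E_YF)^2+o(1)$ on average.

Call slab $k$ \emph{bad} if $w_k$ is within $\eta$ of the span of the other rows of $\theta$ and the rows of $\theta'$. Apply Lemma~\ref{lem:plant}(b) with $w=w_k$, and with $\Lambda_-$ the tilt obtained by deleting slab $k$. The two tilts differ only on the intersection of $\mathcal A$ with this slab. There, $\Lambda_-\chi(\Lambda_\theta/\Lambda_-)$ equals $\chi(p_t/q_t)$ unless another slab of the batch contains $X$. That exception has conditional probability at most $2\gamma+o(1)$.

So the mean of $\mathcal L$ is at most
\[
n\delta\,(e_{jbat}+o(1))=(1-2\varepsilon+o(1))\,d\log K,
\]
and its variance is $O(d\log K)$. Take $x=(1-\frac32\varepsilon)d\log K$ and use \eqref{eq:ball}. This shows that each slab is bad with probability $o(1)$, uniformly.

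If slab $k$ is not bad, then $Y_k$ has conditional variance at least $\eta^2$ given $\theta'Z$ and the other coordinates of $Y$. Equivalently, $\Sigma\succeq\eta^2\mathbf e_k\mathbf e_k^\top$, where $\mathbf e_k$ is a coordinate vector. The map $\Sigma\mapsto\Sigma'$ is operator monotone, so $\Sigma'_{kk}\ge\eta^2/2$. Hence
\[
\PP(|\Delta_k-\tilde\Delta_k|\le\delta)\le C\delta/\eta=O(K^{-\varepsilon}).
\]
Now condition on $\Delta$ and $\tilde\Delta$. For each $k$, consider the pair of slab indicators evaluated at $Y_k+\Delta_k$ and $Y_k+\tilde\Delta_k$. These pairs are independent. The two indicators cannot both equal one unless $|\Delta_k-\tilde\Delta_k|\le\delta$. So the total variation distance from pair $k$ to two independent copies of the unshifted indicator is at most
\[
\frac CK\Big(\one\big[|\Delta_k-\tilde\Delta_k|\le\delta\big]+|\Delta_k|+|\tilde\Delta_k|+\frac1K\Big).
\]
The sum of these bounds over $k$ has expectation $o(1)$. This proves the claim for one batch. There are at most $JB$ batches, a fixed number. Hence $\E_1\Psi=\E\,\E_\Lambda\Psi+o(1)$ for the final tilt $\Lambda$.

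\emph{The value under the final tilt.} For $U\in\mathcal C_j$, consider the event that the first batch of cell $j$ to contain $X$ does so in exactly one slab, and that this slab has label $t$. Its conditional probability tends to $q_t\varpi(U)$, where
\[
\varpi=\sum_{b=1}^B\gamma\rho_je^{-b\gamma\rho_j}\quad\text{on }\mathcal C_j .
\]
On this event $\Lambda=p_t/q_t$, and $s_\theta(X)=t$ unless a slab of an earlier cell contains $X$. Using $s_\theta$ in the definition of $\Psi$, the law of large numbers gives
\[
\limsup_n\E_1\Psi\le C\Big(\E[1-\varpi(U)]+B\gamma\sum_j\E\big[\rho_j(U)\one[U\notin H_j]\big]\Big).
\]
Here $C$ depends only on $\iota$ and the bounds on $\psi$ and $\mu$. The right side becomes arbitrarily small when we take $\gamma$ small, then $B$ large, and then each $\rho_j$ close to the indicator of $H_j$. \qed

\subsection{Proof of Theorem \ref{thm:region}}

The set of pairs with $D(p,q)\le R$ is convex and bounded in $L^2$, and it is closed by Fatou's lemma. It is therefore weakly compact. The two coordinates of $\Omega(R)$ are weakly continuous on it, since $p,q$ are bounded and $\psi,\mu$ are integrable. So $\Omega(R)$ is compact and convex. Proposition~\ref{prop:attain}, applied to a finite net of $\Omega(R)$, gives one half of the Hausdorff convergence.

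For the other half, fix $(a,b)\in\R^2$. Let $m(R)$ be the maximum of $av+bv'$ over $\Omega(R)$. This function of $R$ is concave and nondecreasing, so it has a supergradient $\lambda_0\ge0$ at $R>0$. Let $\lambda=\lambda_0+\iota$ with $\iota>0$. For all $(p,q)$,
\[
a\E\langle p,\psi\rangle+b\E\langle q,\mu\rangle-\lambda D(p,q)\le m(R)-\lambda_0R .
\]
By the Gibbs variational formula, the maximum over $p$ of the left side is $\lambda\E\log\sum_tq_te^{a\psi_t/\lambda}+b\E\langle q,\mu\rangle$. Apply Proposition~\ref{prop:converse} to the scores $a\psi$ with $\beta=1/\lambda$. This gives
\[
\sup_{s\in\cS}\{a\hat V(s)+bV(s)\}\le m(R)+\iota R+o_P(1).
\]
The attainable pairs lie in a fixed bounded set with probability tending to one. Taking a fine finite net of directions $(a,b)$ and letting $\iota\to0$ finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm:curve}}

By the Gibbs formula, $(p_\beta,q_\beta)$ maximizes $\beta\E\langle p,\psi\rangle-D(p,q)$, and
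\begin{equation}\label{eq:gibbs}
\beta\E\langle p_\beta,\psi\rangle-I(\beta)=\Phi_\beta(q_\beta).
\end{equation}
We also note that
\begin{equation}\label{eq:wellposed}
\Phi_\beta(q_m)\to\Phi_\beta(q_\beta)\quad\text{implies}\quad\E|q_m-q_\beta|\to0 .
\end{equation}
Indeed, the gap between the conditional objectives given $U$ is nonnegative and tends to zero in mean. Every subsequence thus has a further subsequence along which the gap tends to zero almost surely. For almost every $u$, the conditional objective is continuous on the simplex and has a unique maximizer. Bounded convergence gives \eqref{eq:wellposed}.

(a) For fixed $p$, the minimizer of $D(p,q)$ is $q=\E[p\mid U]$. So $q_\beta=\E[p_\beta\mid U]$, and $I(\beta)$ is the expected entropy of $q_\beta$ minus that of $p_\beta$. The function $\Phi_\beta(q)$ is Lipschitz in $\beta$, uniformly in $q$. By \eqref{eq:wellposed}, $q_\beta$ is continuous in $\beta$, and hence so is $I$.

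Comparison with $p=q$ gives $I(\beta)\le2\beta\,\E\max_t|\psi_t|$, so $I(0+)=0$. Comparison with the point mass at $t^\circ$ and the uniform $q$ gives $\E\langle p_\beta,\psi\rangle\ge\E\max_t\psi_t-(\log T)/\beta$. So $p_\beta$ converges in probability to that point mass as $\beta\to\infty$, and $I(\beta)\to R_c$. Thus $I(\beta)=R$ has a solution.

For any such $\beta$, Proposition~\ref{prop:attain} and \eqref{eq:gibbs} give $\beta\hat V(\hat s)\ge R+\Phi_\beta(q_\beta)-o_P(1)$. Proposition~\ref{prop:converse} gives $\beta\hat V(\hat s)\le R+\Phi_\beta(q_{\hat s})+o_P(1)$. Since $q_\beta$ maximizes $\Phi_\beta$, both inequalities are asymptotically tight. Now \eqref{eq:wellposed} and the integrability of $\mu$ give the three limits.

(b) A pair has $\E\langle p,\psi\rangle=\E\max_t\psi_t$ exactly when $p$ is the point mass at $t^\circ$. In that case $D(p,q)=R_c+\E\KL(q^\circ\|q)$. For $R\ge R_c$, the stated interval is therefore the face of $\Omega(R)$ on which the first coordinate is largest. The claim follows from Theorem~\ref{thm:region} and compactness.

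(c) Put $\beta=1/\lambda$. For fixed $\alpha\in(0,1]$, networks of width $\lceil\alpha K\rceil$ satisfy Assumption~\ref{as:size} with rate $\alpha R$, and they include all narrower networks. Apply Proposition~\ref{prop:converse} for $\alpha$ in an arbitrarily fine finite grid. This shows that the penalized objective of every $s$ is at most $\lambda\Phi_\beta(q_s)+o_P(1)$, uniformly.

Next apply Proposition~\ref{prop:attain} to $(p_\beta,q_\beta)$ with $\alpha=\min(1,I(\beta)/R+\iota)$, and let $\iota\to0$. By \eqref{eq:gibbs}, the penalized optimum is at least $\lambda\Phi_\beta(q_\beta)-o_P(1)$. Hence $\Phi_\beta(q_{\hat s})\to\Phi_\beta(q_\beta)$ in probability, and \eqref{eq:wellposed} completes the proof. \qed

\end{document}
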